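# LONG-RUN BAYESIAN GROUP DECISIONS ON DIRECTED NETWORKS ARE EXP-COMPLETE

Claude

*Autonomous unpublished manuscript*

We study Bayesian agents on a directed network who each receive one private signal and then repeatedly announce their beliefs. Computing these beliefs is known to be NP-hard and #P-hard, and it is PSPACE-hard when the agents announce binary actions instead. We show that computing an agent's limiting belief from the private signals is EXP-complete. So is computing her belief at a given time from her own observations, when times are written in binary and only changes of announcements are recorded. Both problems require deterministic time exponential in the number of agents, unconditionally. This holds with i.i.d. binary signals and bounded degrees, and even if one only has to tell near certainty of one state from near certainty of the other.

We extend the result to binary actions, with i.i.d. signals, unbounded degrees, and ties broken by the agent's own signal. With non-identical signals and unbounded degrees, we also show that late beliefs are hard to compute for typical signals. There is a family of networks on which a Bayesian agent guesses the state correctly with probability $1-\varepsilon$, while no deterministic subexponential algorithm, given her observations, reaches $1/2+\varepsilon$ on the whole family.

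## 1. INTRODUCTION

A rational member of a committee learns from what her colleagues say, and also from how long they keep saying it. Aumann (1976) showed that agents with a common prior cannot hold different posteriors that are common knowledge. Geanakoplos and Polemarchakis (1982) showed that two agents reach agreement by exchanging posteriors, although they may first repeat themselves for many rounds. Later work carried the process to networks and studied agreement and learning there (Gale and Kariv (2003); Mossel et al. (2014)). This paper determines how hard it is to compute where the process leads.

Jadbabaie, Mossel and Rahimian (2017) posed the computation of revealed beliefs as the GROUP-DECISION problem. They gave an exponential algorithm, the iterated elimination of infeasible signals (IEIS), and proved that the problem is NP-hard. One of their reductions needs unboundedly many signal distributions, and the other needs unbounded degrees. Hązła et al. (2021) proved that even distinguishing beliefs concentrated on opposite states is NP-hard. They noted that IEIS uses exponential time and memory, suspected that the problem is harder than NP, and left hardness for typical signals open. The strongest published bounds that we know are those of Hązła et al. (2019): #P-hardness for exact revealed beliefs, and PSPACE-hardness of approximation for binary actions with at most fifty signal distributions. On the positive side, there are algorithms for Gaussian signals (Mossel et al. (2016)), for trees (Kanoria and Tamuz (2013)), and for approximate agreement (Aaronson (2005)).

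These hardness results concern polynomially many rounds, and each rules out efficient algorithms only under an unproved assumption. We follow the process to its end and obtain matching upper and lower bounds. The limiting belief is EXP-complete, as is the belief at a time written in binary. For some $c>0$, no deterministic algorithm computes either in time $O(2^{cn})$ on $n$ agents, so IEIS is optimal up to the constant in its exponent. The hard networks have i.i.d. binary signals, bounded degrees, and a single cycle, of length two.

A long horizon does not by itself produce this complexity. Dynamics with a state of polynomial size can be followed in polynomial space, and majority dynamics, for example, is PSPACE-complete (Chistikov et al. (2020)). Bayesian agents differ because they keep track of exponentially many signal profiles that did not occur. We use these profiles as the wires of a circuit of exponential size. Two agents repeat the same belief, and each repetition eliminates the wires that record one more layer of the computation.

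Several ingredients come from earlier work. Jadbabaie et al. (2017) imposed linear equations on signals through announced beliefs, and they analyzed directed trees. Hązła et al. (2019) paired literals and cancelled the evidence that their gadgets introduce. Elimination through repeated announcements goes back to Geanakoplos and Polemarchakis (1982), and Polemarchakis (2016) showed how unconstrained such dialogues are. Succinct descriptions are a standard source of exponential hardness (Galperin and Wigderson (1983); Papadimitriou and Yannakakis (1986)). Our contribution is a dialogue that evaluates an arbitrary circuit, together with networks that realize it exactly from conditionally independent signals.

Section 2 sets out the model and Section 3 gives the upper bound. Section 4 constructs the dialogue. Section 5 states the hardness theorems, whose reductions are in the appendices. Section 6 discusses what remains open.

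## 2. THE GROUP DECISION PROCESS

### 2.1. *The Bayesian Model*

The state $\theta\in\{-1,+1\}$ is uniformly distributed. Each of $n$ agents receives a private signal from a finite set. The signals are independent given $\theta$ and have positive rational probabilities. A directed graph specifies whom each agent observes. The graph and the signal distributions are common knowledge.

At time $t=0,1,\ldots$, the *history* of agent $i$ consists of her signal and the announcements made before time $t$ by the agents she observes. Her *belief* $\mu_{i,t}$ is the conditional probability of $\theta=+1$ given this history. Her *information set* is the set of signal profiles that produce this history. In the *revealed belief model* she announces $\mu_{i,t}$. In the *binary action model* she announces the more likely state.

Signals are *symmetric binary* if they lie in $\{-1,+1\}$ and each equals $\theta$ with the same probability $p$. Here $p\in(1/2,1)$ is an arbitrary fixed rational. We use binary actions only with such signals, and an indifferent agent then announces her own signal.

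With symmetric binary signals, put $\rho=p/(1-p)$ and define the *log-belief*
$$\phi_{i,t}=\log_\rho\frac{\mu_{i,t}}{1-\mu_{i,t}}.$$
Given $\theta$, the probability of an assignment of signals to a fixed group of agents is proportional to $\rho^{\theta\Sigma/2}$, where $\Sigma$ is the sum of those signals.

Suppose that an information set leaves some agents unconstrained. Suppose that it allows the others $n_+$ assignments with sum $B+K$, $n_-$ assignments with sum $B-K$, and no other assignment. Then the log-belief is

$$\phi=B+\log_\rho\frac{n_+\rho^K+n_-}{n_++n_-\rho^K}.\tag{2.1}$$

For $K>0$, the difference $\phi-B$ has the sign of $n_+-n_-$, and it equals $K$ if $n_-=0$.

### 2.2. *The Computational Problems*

**PROBLEM 1** (GROUP-DECISION) *Given the network, an agent $i$, a time $t$, and a feasible history of $i$ at time $t$, compute $\mu_{i,t}$.*

We write times in binary, and we record a history by listing the initial announcements and each later change with its time. This convention matters only for long discussions. Corollary 1 treats histories that are written out round by round. The next problem involves no encoding of time.

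**PROBLEM 2** (GROUP-OUTCOME) *Given the network, an agent $i$, and all private signals, compute $\lim_{t\to\infty}\mu_{i,t}$.*

The class EXP consists of the languages decidable in time $2^{\mathrm{poly}}$ in the input length. We call one of these problems EXP-complete if it is solvable in such time and comparing its answer with $1/2$ is EXP-hard under polynomial-time many-one reductions. Running times refer to deterministic multitape Turing machines. A polynomially equivalent machine model changes only the constants in our exponents.

## 3. AN UPPER BOUND BY ITERATED ELIMINATION

The following bound combines IEIS with the usual counting argument for partitions (Geanakoplos (1994)).

**PROPOSITION 1** (Exponential time suffices) *In either model, if there are $P$ signal profiles, then no belief changes after time $nP$. Both problems are solvable in time polynomial in $P$ and the input length. With binary signals, this is $2^{O(n)}$ times a polynomial in the input length.*

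PROOF: The information sets of an agent at time $t$ partition the profiles. Her announcement on each part is determined by two sums of probabilities, which are rationals of polynomial length. Her partition at time $t+1$ is obtained by splitting the parts according to her neighbors' announcements at time $t$. If no partition changes in some round, then all announcements repeat and no partition changes again. Until then the total number of parts increases in every round, and it is at most $nP$. It therefore suffices to tabulate $nP$ rounds. *Q.E.D.*

## 4. A DIALOGUE THAT EVALUATES A CIRCUIT

**DEFINITION 1** (Succinct circuits) *A layered circuit has layers $0,\ldots,T$, where $T\ge1$, each with gates indexed by $\{0,1\}^k$. The gates of layer $0$ are constants. Every other gate is the OR or the NAND of two gates, possibly equal, of the preceding layer. The output $\mathrm{out}\in\{0,1\}$ is the value of gate $0^k$ in layer $T$.*

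*A description consists of $T$ in binary and a Boolean circuit of fan-in two that maps a layer and an index to that gate's constant value, or to its type and inputs. Its size $m$ counts the gates, input bits and output bits of this Boolean circuit.*

The next lemma is standard. Appendix A proves it, including the linear size bound that part (ii) needs.

**LEMMA 1** (Succinct evaluation) *Computing $\mathrm{out}$ from a description is (i) EXP-hard, (ii) impossible in time $O(2^{c_0m})$ for some $c_0>0$, and (iii) PSPACE-hard when $T$ is given in unary.*

### 4.1. *Worlds and Views*

Add to every layer two gates, $\mathsf{zero}$ and $\mathsf{one}$, with values $0$ and $1$. Add a layer $T+1$ with two gates $f_1$ and $f_0$, whose values are $\mathrm{out}$ and $1-\mathrm{out}$. Give every gate $v$ outside layer $0$ four inputs $v_1,\ldots,v_4$ from the preceding layer, as in Table I, where $g$ denotes the output gate.

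TABLE I. THE FOUR INPUTS OF A GATE.

| $v$ | $v_1$ | $v_2$ | $v_3$ | $v_4$ |
|---|---|---|---|---|
| OR$(u,u')$ | $u$ | $u'$ | $\mathsf{zero}$ | $\mathsf{zero}$ |
| NAND$(u,u')$ | $u$ | $u'$ | $\mathsf{one}$ | $\mathsf{one}$ |
| $\mathsf{zero}$ | $\mathsf{zero}$ | $\mathsf{zero}$ | $\mathsf{zero}$ | $\mathsf{zero}$ |
| $\mathsf{one}$ | $\mathsf{zero}$ | $\mathsf{zero}$ | $\mathsf{one}$ | $\mathsf{one}$ |
| $f_1$ | $\mathsf{zero}$ | $\mathsf{zero}$ | $g$ | $g$ |
| $f_0$ | $g$ | $g$ | $\mathsf{one}$ | $\mathsf{one}$ |

Put $e_1=e_2=1$ and $e_3=e_4=-1$. In every row,

$$\mathrm{val}(v)=1\iff\sum_{j=1}^4e_j\,\mathrm{val}(v_j)\neq0.\tag{4.1}$$

A *world* is a tuple $\omega=(v,j,\xi,\eta)$, where $v$ is a gate outside layer $0$, $j\in\{1,2,3,4\}$, and $\xi,\eta\in\{-1,+1\}$. Its *head* is $v$, its *tail* is $v_j$, and its *sign* is $\sigma(\omega)=e_j\xi$. Let $\Omega$ be the set of worlds.

There are two players. Player $a$ owns the layers with the parity of $T+1$, and player $b$ owns the others. In the world $\omega$, the owner of the head has the *view* $(v,\xi)$, and the owner of the tail has the view $(v_j,\eta)$. A *cell* of a set $X\subseteq\Omega$ consists of all worlds of $X$ in which a given player has a given view. A set of worlds is *balanced* if its signs sum to zero.

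Let $X_0$ consist of the worlds whose tail is not a layer-$0$ gate of value $1$. Define

$$X_{\tau+1}=\{\omega\in X_\tau:\text{ both cells of }X_\tau\text{ that contain }\omega\text{ are balanced}\}.\tag{4.2}$$

Thus $X_\tau$ is what remains possible after both players have reported balanced cells $\tau$ times. We single out the world $\omega^*=(f_1,1,+1,+1)$.

**LEMMA 2** (Elimination evaluates the circuit)

*(i) Every cell of $\Omega$ is balanced.*

*(ii) We have $\omega^*\in X_T$. If $\mathrm{out}=0$, then $\omega^*\in X_\tau$ for every $\tau$.*

*(iii) For $\beta\in\{0,1\}$, the cell of $X_\tau$ with view $(f_\beta,+1)$ is balanced for $\tau<T$, and also for $\tau=T$ if $\mathrm{out}\ne\beta$. If $\mathrm{out}=\beta$, that cell of $X_T$ consists of four worlds of sign $+1$.*

PROOF: For a set $F$ of gates, let $X(F)$ consist of the worlds with head and tail outside $F$. Consider its cell with view $(u,\zeta)$, where $u\notin F$. The worlds of this cell with tail $u$ cancel in pairs, since flipping $\xi$ preserves the cell and reverses the sign. If $u$ is in layer $0$, the cell has no other worlds. Otherwise the worlds with head $u$ contribute

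$$2\zeta\sum_{j:\,u_j\notin F}e_j=-2\zeta\sum_{j:\,u_j\in F}e_j.\tag{4.3}$$

Taking $F=\varnothing$ gives (i).

Let $F_\tau$ be the set of gates of value $1$ in layers at most $\tau$. We claim that $X_\tau=X(F_\tau)$. This is the definition when $\tau=0$. Assume it for $\tau$, and let $u\notin F_\tau$ lie outside layer $0$. If the layer of $u$ exceeds $\tau+1$, none of its inputs is in $F_\tau$, so (4.3) vanishes. Otherwise $u_j\in F_\tau$ exactly when $\mathrm{val}(u_j)=1$, and by (4.1) the sum (4.3) is nonzero exactly when $\mathrm{val}(u)=1$. Hence the unbalanced cells of $X_\tau$ are precisely those of the gates in $F_{\tau+1}\setminus F_\tau$. This proves the claim for $\tau+1$.

The tail of $\omega^*$ has value $0$, and its head lies in layer $T+1$ and has value $\mathrm{out}$. This gives (ii). The balance statements in (iii) hold because $f_\beta\notin F_{\tau+1}$ in those cases. If $\mathrm{out}=\beta$, Table I shows that the inputs of $f_\beta$ outside $F_T$ are those with $j=1,2$. Each gives two worlds of sign $+1$ in the cell. *Q.E.D.*

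The cancellation in this proof makes the gates one-directional. When a gate takes the value $1$, each cell of its inputs loses as many positive worlds as negative ones, so no disturbance travels backward.

### 4.2. *Worlds as Solutions of Equations*

Encode worlds by distinct strings of $O(m)$ bits, and encode the views of both players by strings of one common length $O(m)$.

**LEMMA 3** (Equations for the worlds) *From a description of size $m$, one can construct in polynomial time a system of $O(m)$ equations in $O(m)$ Boolean variables whose solutions correspond bijectively to the worlds. Each equation says either that one given literal is true, or that exactly one of three given literals is true. The solution is computable from the world in polynomial time. Each of the following is the value of a literal: every bit of either view; the sign; membership in $X_0$; and whether $a$'s view is $(f_0,+1)$, $(f_1,+1)$, or neither.*

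The proof is in Appendix A.

## 5. EXP-COMPLETENESS OF GROUP-DECISION

Our main result is the following.

**THEOREM 1** (Revealed beliefs) *Fix a rational $p\in(1/2,1)$. There is $c>0$ such that, in the revealed belief model with symmetric binary signals:*

*(i) GROUP-DECISION and GROUP-OUTCOME are EXP-complete. In each, it is EXP-hard to distinguish a belief of at least $1-2^{-cn}$ from a belief of at most $2^{-cn}$.*

*(ii) For neither problem can a deterministic algorithm make this distinction in time $O(2^{cn})$.*

*The lower bounds hold for instances of length polynomial in $n$. They hold on directed networks in which each agent observes at most seven others and is observed by at most five, and in which the only cycle is one pair of agents who observe each other.*

The proof, in Appendix B, makes the players $a$ and $b$ the two agents on the cycle. Agents who observe nobody hold the literals of Lemma 3. Five directed paths inform $a$ and $b$, one step at a time, that these literals describe a world. Two further paths give each player her view. All the evidence about $\theta$ cancels except for a known offset and a term proportional to the sign of the world. Since every cell of $\Omega$ is balanced, the players' announcements do not leak their views while these are being delivered. A last message restricts the world to $X_0$, and from then on the announcements carry out (4.2).

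**COROLLARY 1** (Late reversals, explicit histories, and memory) *For a suitable $c>0$, the following hold in the setting and on the networks of Theorem 1.*

*(i) For infinitely many $n$, there are a network, a signal profile and an agent whose belief is at most $2^{-cn}$ from time $O(n)$ until a time beyond $2^{cn}$, and at least $1-2^{-cn}$ thereafter.*

*(ii) If the history in GROUP-DECISION is written out round by round, the distinction in Theorem 1 is PSPACE-hard.*

*(iii) Unless PSPACE $=$ EXP, no algorithm that reads such a history makes the distinction with working memory polynomial in $n$, however much time it takes.*

**REMARK 1** (What the bounds mean for an agent) Theorem 1(ii) bounds the total computation. It is not a bound per round, since an agent who has sat through exponentially many rounds has also had exponentially long to think. Corollary 1(iii) is the statement that applies to such an agent. The cycle is also needed for late changes: on an acyclic network, all beliefs are fixed within $n$ rounds (Jadbabaie et al. (2017), Proposition 1).

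### 5.1. *Binary Actions*

A single binary action cannot report that a cell is balanced. Two agents with the same information and opposite tie-breaking rules can, since they disagree exactly when they are indifferent. Appendix C uses this to prove the following.

**THEOREM 2** (Binary actions) *Statements (i) and (ii) of Theorem 1 also hold in the binary action model with symmetric binary signals and ties broken by the agent's own signal. The hard instances have length polynomial in $n$ and use directed networks of unbounded degree. In the hard instances of GROUP-DECISION, no neighbor of the agent has yet changed her action.*

### 5.2. *Typical Signals*

The histories used so far are exponentially unlikely. If the signal distributions may differ between agents, the difficulty also arises for signals drawn from the model.

**THEOREM 3** (Hardness for typical signals) *There is $c>0$ with the following property. For every $\varepsilon\in(0,1/2)$, there is a family of directed networks in the revealed belief model, each with a designated agent $o$ and time $t$ and of description length polynomial in $n$, such that:*

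*(i) In every member of the family, the state that $o$ considers more likely at time $t$ equals $\theta$ with probability at least $1-\varepsilon$.*

*(ii) Consider the task of guessing $\theta$ from the network, $t$, and the history of $o$, with success probability at least $1/2+\varepsilon$ in every member. This task is EXP-hard under polynomial-time Turing reductions, and no deterministic algorithm performs it in time $O(2^{cn})$.*

*Probabilities are over the state and the signals. Histories are encoded as in Problem 1. The signals are not identically distributed, some are uninformative, and degrees are unbounded.*

In the construction of Appendix D, agent $o$ learns $\theta$ masked by a random bit. She later learns whether this bit equals the output of the circuit. Her history has almost the same distribution for both outputs, so she cannot remove the mask without evaluating the circuit.

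## 6. DISCUSSION AND OPEN PROBLEMS

On general directed networks, the long-run outcome of Bayesian discussion is as hard as any exponential-time computation. With revealed beliefs, identical signals and small neighborhoods do not help, even in combination.

Three questions remain. First, our networks are not strongly connected, because the agents who hold the literals never hear the dialogue. We do not know whether late beliefs are EXP-hard on strongly connected or undirected networks. Second, we have not determined the best constant in the exponent, or the smallest degree for which Theorem 1 holds. Third, our reductions use exact announcements and exact indifference. They do not address agents whose announcements are noisy.

## APPENDIX A: SUCCINCT CIRCUITS AND THEIR EQUATIONS

PROOF OF LEMMA 1: Fix a one-tape Turing machine. Let $d\ge|x|$ be such that, on input $x$, it uses fewer than $2^d$ steps and cells. We may assume that it halts on cell $0$ and then repeats its configuration. Regard the tape as a cycle of $2^d$ cells. Encode the contents of a cell, including the state if the head is there, by a constant number of bits, the first of which marks the accepting state.

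The next contents of a cell are a fixed function of three adjacent cells. Since $\mathrm{OR}(u,u)$ copies and $\mathrm{NAND}(u,u)$ negates, this function has a fixed layered circuit whose depth and width are powers of two. Repeat it over $2^d$ cells and $2^d$ steps. The output of the resulting circuit is $1$ exactly when the machine accepts.

The type and inputs of a gate are obtained from a constant-size table and an increment or decrement of the cell number. This takes $O(d)$ gates. Layer $0$ is described by a test of the high bits of the cell number and a multiplexer with $O(|x|)$ gates. So the description has size $O(d)$ and is constructible in time polynomial in $d$. Taking $d$ polynomial in $|x|$ proves (i).

By the time hierarchy theorem (Hartmanis and Stearns (1965)), some language is decidable in time $2^{O(|x|)}$ but not in time $O(2^{|x|})$. For this language we can take $d=O(|x|)$, so $m\le C|x|$ for a constant $C$. This proves (ii) with $c_0=1/C$.

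For (iii), we reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer (1973)). Let layer $0$ hold the values of the quantifier-free part on all assignments. Eliminate each existential quantifier by one OR layer and each universal quantifier by two NAND layers. The number of layers is linear in the number of variables. *Q.E.D.*

PROOF OF LEMMA 3: A Boolean circuit of size $O(m)$ tests whether a string encodes a world and computes all the listed quantities. It needs two copies of the description, one for the inputs of the head and one for the value of a layer-$0$ tail, together with comparisons and a decrement. Write it with AND gates applied to literals.

We use exactly-one constraints, as in Schaefer (1978). For a gate $y=x\wedge x'$, introduce variables $z,z',z''$ and require exactly one true literal in each of
$$(y,z,\neg x),\qquad(y,z',\neg x'),\qquad(z,z',z'').$$
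The first two constraints say $y+z=x$ and $y+z'=x'$, and the third excludes $z=z'=1$. Together they force $y=x\wedge x'$ and determine $z,z',z''$ uniquely. Finally, require the literal "the string encodes a world" to be true. *Q.E.D.*

## APPENDIX B: THE REDUCTION WITH I.I.D. SIGNALS AND BOUNDED DEGREES

### B.1. *Channels*

A *source* is an agent who observes nobody. A *channel* consists of *relays* $r_0,\ldots,r_Q$ and pairwise disjoint sets of sources $C_1,\ldots,C_Q$. Relay $r_{q-1}$ observes $r_q$ and the members of $C_q$, and $r_Q$ observes nobody. We call $r_0$ the *outlet*. With $C_0=\varnothing$, and writing $s(\cdot)$ for signals, the *reading* at step $q$ is
$$y_q=s(r_q)+\sum_{w\in C_q}s(w).$$

The following is a case of the transparency of directed trees in Jadbabaie et al. (2017).

**LEMMA 4** (Channels) *The log-belief of the outlet at time $t$ is $y_0+\cdots+y_{\min(t,Q)}$.*

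PROOF: Let $q<Q$ and $t\ge1$. Relay $r_q$ knows her signal, the signals in $C_{q+1}$, and the announcements of $r_{q+1}$ before time $t$. These depend on disjoint sets of signals, so their log-likelihood ratios add. By the tower property, the posterior given an agent's announcements is her latest announcement. Hence
$$\phi_{r_q,t}=s(r_q)+\sum_{w\in C_{q+1}}s(w)+\phi_{r_{q+1},t-1}.$$
Iterating, with $\phi_{r_q,0}=s(r_q)$ and $\phi_{r_Q,t}=s(r_Q)$, gives the claim. *Q.E.D.*

Thus, at time $t$, observing an outlet is equivalent to knowing the readings at all steps before $t$.

### B.2. *The Network*

For each variable $x$ of Lemma 3, take a *chain* of sources $w_1,\ldots,w_{2d}$, with $d\ge1$ depending on $x$. Odd positions represent $x$, even positions represent $\neg x$, and the signal $+1$ means true. Choose the chains just long enough that Stages 3–6 below never use a source twice. This takes $O(m)$ sources in total.

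There are five *public* channels, numbered 1 to 5, with relays indexed $0,\ldots,Q$. Each player also has a *private* channel, with relays indexed $0,\ldots,Q-1$. Agents $a$ and $b$ observe each other, the five public outlets, and the outlet of their own private channel. For indexing purposes, each player counts as relay $-1$ of her private channel.

The relays of channel 5 in Stage 4 are called *sign relays*. Every other relay has a *prescribed signal*. It is $+1$ in channels 1 and 3 and in $a$'s channel, and $-1$ in channels 2 and 4 and in $b$'s channel. In channel 5, the prescribed signals are chosen to sum to $-m$. This is possible because Stage 1 has at least $2m$ steps. If parity requires it, we begin with one extra step in which no channel is used.

Each public reading has a *target*. A channel that is not used at step $q$ has $C_q=\varnothing$, and its target, if it is public, is the prescribed signal of its relay. The steps are scheduled in six consecutive stages.

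1. For each pair $\{w_{2i-1},w_{2i}\}$ of each chain, there is one step in which channels 1 and 2 both read this pair. The targets are $+1$ and $-1$.
2. Channels 3 and 4 treat each pair $\{w_{2i},w_{2i+1}\}$ in the same way.
3. For each equation of Lemma 3, channel 5 reads two sources for each literal in the equation. The target is the prescribed signal of the relay, plus $2$ for a one-literal equation and minus $2$ for a three-literal equation.
4. In each of $2m$ steps, channel 5 reads one source for the literal "$\sigma=-1$". The target is $0$.
5. In one step per view bit, each private channel reads two sources for the corresponding bit of its player's view.
6. At the last step $Q$, channel 5 reads two sources for the literal "$\omega\in X_0$". The target is the prescribed signal of the relay plus $2$.

The sets within each channel are disjoint, as Lemma 4 requires. We have $Q=O(m)$ and $m\le n=O(m)$. A relay observes at most seven agents, and so does a player. A source is observed by at most five relays, and every other agent by at most two agents. The only cycle is formed by $a$ and $b$.

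We record what the readings mean.

- In Stages 1 and 2, the first target forces the sum of the pair into $\{0,2\}$, and the second forces it into $\{0,-2\}$. So both targets are met exactly when the pair sums to zero and both relays have their prescribed signals. After these stages, each chain encodes a truth value.
- Given this, a reading of a nonempty set in Stage 3, 5 or 6 is the relay's signal plus twice an odd integer. Its residue modulo $4$ determines the relay's signal, and hence the odd integer. So a target in Stage 3 or 6 is met exactly when the relay has her prescribed signal and the condition holds. A private reading in Stage 5 is equivalent to the relay's signal together with the view bit.
- A target in Stage 4 is met exactly when the sign relay's signal is $\sigma$.

For a world $\omega$, let $s^\omega$ be the profile in which the sources encode $\omega$, the sign relays hold $\sigma(\omega)$, and all other agents hold their prescribed signals. The signals in $s^\omega$ sum to

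$$-m+2m\,\sigma(\omega).\tag{B.1}$$

### B.3. *The First $Q+1$ Rounds*

The *transcript* consists of the announcements of $a$, $b$ and the public outlets. A player's history at time $t$ is equivalent to the transcript before time $t$, her own signal, and her private readings at steps before $t$.

For $0\le t\le Q+1$, let $E_t$ be the set of profiles in which

- all public readings at steps at most $t-1$ are on target, and
- all private relays of index at most $t-2$ have their prescribed signals.

Let $B_t$ be the sum of the prescribed signals of the public relays of index at most $t-1$ and the private relays of index at most $t-2$. Sign relays are omitted from this sum.

Define a *reference transcript* for the times $0\le t\le Q$ as follows. The public outlets report the target readings. Each player announces the log-belief $B_t$ plus the prescribed signal of her own relay $t-1$. This transcript is computable in polynomial time.

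**LEMMA 5** (The views are not leaked) *For $0\le t\le Q+1$, the profiles that produce the reference transcript before time $t$ are exactly those in $E_t$.*

PROOF: The set $E_0$ contains all profiles. Assume the claim for some $t\le Q$, and fix a profile in $E_t$. The information set of $a$ consists of the profiles in $E_t$ that agree with it on her signal and her private readings. By the meaning of the readings, this set is a product of three factors:

1. fixed signals for the relays counted in $B_t$ and for her own relay $t-1$;
2. a nonempty set $\mathcal J$ of assignments to the sources and sign relays that have been read on public channels;
3. unconstrained signals for everyone else.

We show that $\mathcal J$ contributes zero to her log-belief. Before Stage 4, the sources involved form a union of Stage 1 pairs, so every assignment in $\mathcal J$ sums to zero. After $h\ge1$ steps of Stage 4, the set $\mathcal J$ corresponds to $\Omega$, and the assignment for $\omega$ sums to $h\sigma(\omega)$. During Stage 5, it corresponds to the worlds with a given prefix of $a$'s view, with sums $2m\sigma(\omega)$. In the last two cases $\mathcal J$ is a union of $a$'s cells of $\Omega$, so it is balanced by Lemma 2(i), and (2.1) applies. Stage 6 has not yet been seen, since $t\le Q$.

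Therefore $\phi_{a,t}$ equals $B_t$ plus the actual signal of her relay $t-1$. The same argument applies to $b$. So the announcements at time $t$ follow the reference transcript exactly when both of these relays have their prescribed signals and the public readings at step $t$ are on target. This is the condition that defines $E_{t+1}$ within $E_t$. *Q.E.D.*

### B.4. *Proofs of Theorem 1 and Corollary 1*

We have $E_{Q+1}=\{s^\omega:\omega\in X_0\}$. After time $Q$ the outlets only repeat themselves, and on $s^\omega$ a player's private information is equivalent to her view. Extend the reference transcript by letting both players announce the log-belief $-m$ at every time after $Q$.

We claim that the profiles producing the reference transcript before time $Q+1+\tau$ are exactly the $s^\omega$ with $\omega\in X_\tau$. This holds for $\tau=0$ by Lemma 5. If it holds for $\tau$, then on these profiles a player's information set at time $Q+1+\tau$ is her cell of $X_\tau$. By (2.1) and (B.1), her log-belief is $-m$ exactly when this cell is balanced. So the claim for $\tau+1$ follows from (4.2).

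Take the profile $s^{\omega^*}$ and the time $t^*=Q+1+T$. By Lemma 2(ii), the transcript before time $t^*$ is the reference transcript. The history of $a$ at time $t^*$ therefore records no change after time $Q+1$. Both this history and the profile are computable in polynomial time, without knowing $\mathrm{out}$.

If $\mathrm{out}=0$, then $\omega^*\in X_\tau$ for all $\tau$, so $\phi_{a,t}=-m$ for all $t>Q$. If $\mathrm{out}=1$, then by Lemma 2(iii) the information set of $a$ at time $t^*$ contains only profiles with sum $+m$. Her later information sets are subsets of it. Hence, for every $t\ge t^*$,

$$\phi_{a,t}=\begin{cases}+m&\text{if }\mathrm{out}=1,\\-m&\text{if }\mathrm{out}=0.\end{cases}\tag{B.2}$$

Her belief is thus at least $1-\rho^{-m}$ in the first case and at most $\rho^{-m}$ in the second. Since $n=O(m)$, Theorem 1 follows from Lemma 1(i), Lemma 1(ii) and Proposition 1.

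For Corollary 1(i), take the circuit with $T=2^d$ in which all constants are $1$ and all other gates are ORs. It has a description of size $O(d)$, and $a$'s log-belief is $-m$ from time $Q+1$ to time $t^*-1$.

For (ii), use Lemma 1(iii). Then $t^*$ is polynomial, so the history can be written out in full.

For (iii), note that any requested symbol of the written-out history can be generated in space polynomial in $m$. An algorithm with polynomial working memory would then compute $\mathrm{out}$ in polynomial space, and Lemma 1(i) would give PSPACE $=$ EXP. *Q.E.D.*

## APPENDIX C: THE REDUCTION FOR BINARY ACTIONS

Take the chains of sources from Appendix B and $2m$ further sources, called *sign agents*. Impose the following conditions, each of which says that the signals in some set $C$ sum to zero.

- Each two consecutive members of a chain form such a set.
- Each sign agent forms such a set with a source for "$\sigma=-1$".
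- For each equation of Lemma 3, and for the one-literal equation "$\omega\in X_0$", the set consists of distinct sources for its literals and one new source, called an *anchor*. The anchor has prescribed signal $+1$ for a three-literal equation and $-1$ for a one-literal equation.

Add further anchors so that the prescribed signals of all anchors sum to zero. When the anchors hold their prescribed signals, the solutions of these conditions correspond to the worlds $\omega\in X_0$, and their signals sum to $2m\sigma(\omega)$.

Give each set $C$ two *checkers*, with prescribed signals $+1$ and $-1$, who observe $C$ and each other. Replace player $a$ by two *speakers* $a^+$ and $a^-$, with prescribed signals $+1$ and $-1$, and do the same for $b$. The four speakers observe one another, all checkers and all anchors. For each bit of her player's view, a speaker also observes the first two sources of the chain of the corresponding variable.

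Call a round *quiet* if all anchors, checkers and speakers announce their prescribed signals in it. Round $0$ is quiet exactly when they hold these signals. Suppose that they do.

At time $1$, both checkers of $C$ have log-belief $\sum_{w\in C}s(w)$. By the tie-breaking rule, both keep their actions exactly when this sum is zero. They have the same information from then on, so they never change again. If all conditions hold, the signals that a speaker knows at time $1$ sum to zero, so she also keeps her action. Hence rounds $0$ and $1$ are both quiet exactly on the profiles that correspond to $X_0$.

Suppose that the rounds before time $2+\tau$ are quiet exactly on the profiles of $X_\tau$. On these profiles, the information set of both speakers of a player at time $2+\tau$ is that player's cell of $X_\tau$. By (2.1) with $B=0$ and $K=2m$, both keep their actions exactly when the cell is balanced. So the same statement holds for $\tau+1$, and by induction it holds for all $\tau$.

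Finally, add an agent $o$ whom nobody observes. She observes $a^+$, everyone whom $a^+$ observes, and $m-1$ new sources. Give $o$ and the new sources the signal $-1$. These $m$ signals affect nobody else, so $\phi_{o,t}=\phi_{a^+,t}-m$ for $t\ge1$.

On the profile for $\omega^*$, no neighbor of $o$ changes her action before time $T+2$, by Lemma 2(ii). So the history of $o$ at that time is computable in polynomial time. Lemma 2 and (2.1) show that, from time $T+2$ on, $\phi_{o,t}=+m$ if $\mathrm{out}=1$ and $\phi_{o,t}=-m$ otherwise. The network has $\Theta(m)$ agents, so Theorem 2 follows from Lemma 1 and Proposition 1. *Q.E.D.*

## APPENDIX D: THE REDUCTION FOR TYPICAL SIGNALS

Fix an integer $R\ge60/\varepsilon$ and put $\kappa=6/R\le\varepsilon/10$. A rational $\gamma>1$ and integers $N$ and $H$, depending only on $\varepsilon$, are chosen in Section D.3.

### D.1. *The Network*

Every source has a *polarity* $e\in\{-1,+1\}$ and an integer signal $x$. Given $\theta$, the probability of $x$ is proportional to $\pi(x)\gamma^{e\theta x}$, for a positive weight $\pi$ that does not depend on $\theta$. The log-likelihood ratio of $x$ is thus a known constant plus $2ex\ln\gamma$. All agents other than sources have uninformative signals.

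A *meter* observes a set of sources. She announces $1/2$ at time $0$. From time $1$ on, her announcement is equivalent to her *reading*, the sum of $ex$ over those sources.

*Rare sources* have $x\in\{0,1\}$ and $\pi(1)/\pi(0)=\delta$. We choose $\delta$ to be $1/(R\gamma)$ divided by the number of rare sources. Then all rare signals are $0$ with probability at least $1-1/R$. We call this the *idle* assignment.

We use homogeneous equations with a switch, as in the EXACT-COVER reduction of Jadbabaie et al. (2017). Introduce a $0/1$ variable $x_{\rm on}$, and a $0/1$ variable $x_\chi$ for each literal $\chi$ of Lemma 3. Require $x_\chi+x_{\neg\chi}-x_{\rm on}=0$ for every $\chi$. For each equation of Lemma 3, and for "$\omega\in X_0$", require that the variables of its literals sum to $x_{\rm on}$.

Represent each variable by six rare sources of alternating polarity. *Check meters* on consecutive sources read $0$ exactly when the six signals are equal. Each equation also has a check meter, which observes distinct sources of the appropriate polarities. Add a rare source of polarity $+1$ and one of polarity $-1$. Two more check meters equate the first with the variable for "$\sigma=+1$" and the second with the variable for "$\sigma=-1$".

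All check meters read $0$ on the idle assignment, on one assignment for each $\omega\in X_0$, and on no other. The two polarities are equally frequent, so the probability $P_0$ of the idle assignment does not depend on $\theta$. Every world has the same number $D$ of rare signals equal to $1$, and their polarities sum to $\sigma(\omega)$. With $\lambda=\delta^D$, the probability of the assignment for $\omega$ given $\theta$ is

$$P_0\,\lambda\,\gamma^{\theta\sigma(\omega)}.\tag{D.1}$$

The remaining sources have polarity $+1$. Three of them have constant weights and signals
$$\alpha\in\{0,1\},\qquad Y\in\{0,\ldots,R-1\},\qquad W\in\{0,2,\ldots,2R-2\}.$$
The others have signals $z_1,\ldots,z_N\in\{-H,\ldots,H\}$ and weight $\pi(z)=\gamma^{-z^2}$.

Let $\chi_0$, $\chi_1$ and $\chi_2$ be the literals saying that $a$'s view is $(f_0,+1)$, $(f_1,+1)$, or neither. There are four more agents.

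- The players $a$ and $b$ observe each other and all check meters. Each also observes one-source meters for $x_{\rm on}$ and for the bits of her own view.
- A listener $a'$ observes $a$, $b$, all check meters, and three meters with readings $S=\alpha+Y$, $\ V=\alpha+x_{\chi_1}-x_{\chi_0}$, and $x_{\chi_2}$.
- Agent $o$ observes $a'$ and $N$ meters with readings $u_i=z_i+\alpha+W$.

The designated time is $t=T+3$. The number of agents is at least $m$ and at most $Cm+C_\varepsilon$, where $C$ is an absolute constant. The network is constructible in polynomial time.

### D.2. *The History of $o$*

Agents $a$, $b$ and $a'$ announce $1/2$ at times $0$ and $1$. Suppose that all check meters read $0$. On the idle assignment, the players learn that $x_{\rm on}=0$ and announce $1/2$ forever. In a world, they learn that $x_{\rm on}=1$ and learn their views. By (D.1), a player whose information is a cell announces $1/2$ exactly when the cell is balanced. By induction on $\tau$, both players announce $1/2$ at all times before $2+\tau$ exactly on the idle assignment and on the worlds of $X_\tau$.

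Let $G$ be the event that the rare signals are idle and $1\le S\le R-1$. On $G$, the listener reads $x_{\chi_2}=0$ and $V=\alpha$. At time $2+\tau$, her observations have exactly two kinds of explanation:

- the idle assignment, with the true pair $(\alpha,Y)$;
- a world of $X_\tau$ in which $a$'s view is $(f_\alpha,+1)$, with the pair $(1-\alpha,\,S-1+\alpha)$.

Both pairs are possible because $1\le S\le R-1$. Given $\theta$ they have the same probability $q_\theta(S)$, which is proportional to $\gamma^{\theta S}$. If $n_\pm$ counts the worlds of each sign in this cell, the listener's odds are
$$\frac{q_{+1}(S)}{q_{-1}(S)}\cdot\frac{1+\lambda(n_+\gamma+n_-\gamma^{-1})}{1+\lambda(n_+\gamma^{-1}+n_-\gamma)}.$$

Let $J=1$ if $\alpha=\mathrm{out}$, and $J=0$ otherwise. By Lemma 2(iii), the second factor is $1$ for $\tau<T$. At $\tau=T$ it is $1$ if $J=0$, and $(1+4\lambda\gamma)/(1+4\lambda\gamma^{-1})>1$ if $J=1$.

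Put $O=(S,J,u_1,\ldots,u_N)$. We have shown that, on $G$, the history of $o$ at time $T+3$ equals $\mathbf h(O)$ for an injective map $\mathbf h$. This map is given by the formulas above, which make sense for every value of $O$. It is computable in polynomial time without knowing $\mathrm{out}$.

The distribution of $O$ depends only on $\varepsilon$ and $\mathrm{out}$. Call it $\Lambda_{\rm out}$. It has finite support and rational probabilities.

### D.3. *The Distribution of the History*

Write $\bar\theta=(1+\theta)/2$, and let $\oplus$ denote addition modulo $2$.

**LEMMA 6** (Masking) *The parameters can be chosen so that:*

*(i) $\mathbb P(G)\ge1-\kappa$;*

*(ii) $\Lambda_0$ and $\Lambda_1$ are within $\kappa$ in total variation;*

*(iii) some function $\Gamma$, depending only on $\varepsilon$, satisfies $\mathbb P(\bar\theta=\Gamma(O)\oplus\mathrm{out})\ge1-\kappa$.*

PROOF: Consider an idealized experiment in which $\theta,\alpha,Y,W$ are independent and uniform, and $z_i=Z_i+\bar\theta$. Here the $Z_i$ are i.i.d. integers, independent of the rest, with probabilities proportional to $\gamma^{-z^2-z}$. They have finite variance, and their mean is $-1/2$ by the symmetry $z\mapsto-1-z$. The actual law of $z_i$ given $\theta$ is the idealized law conditioned on $|z_i|\le H$.

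Put $U=\alpha+W+\bar\theta$, so that $u_i=U+Z_i$. Let $\widehat U$ be the integer nearest to $\frac12+\frac1N\sum_iu_i$, rounding down at ties. Choose the parameters in this order:

- $\gamma$ so close to $1$ that the law of $(\theta,\alpha,Y,W)$ is within $1/(2R)$ of the idealized law;
- $N$ so large that $\widehat U=U$ with idealized probability at least $1-1/R$;
- $H$ so large that the full actual and idealized laws are within $1/R$.

In the idealized experiment, $S\notin\{1,\ldots,R-1\}$ with probability $1/R$. Hence $G$ fails with actual probability at most $3/R$, which gives (i).

For (ii), condition on $(\alpha,\theta)$ in the idealized experiment. Then $S$ and $U$ are independent. The law of $S$ is within $1/R$ of uniform on $\{1,\ldots,R-1\}$. The law of $U$ is within $1/R$ of uniform on the elements of $\{0,\ldots,2R-1\}$ with parity $\alpha\oplus\bar\theta$. Replace both by these uniform laws and remove the conditioning. Now $\alpha$, $S$ and $U$ are independent and uniform. So $J$ is a fair bit independent of $(S,u_1,\ldots,u_N)$, whatever $\mathrm{out}$ is. Both $\Lambda_0$ and $\Lambda_1$ are therefore within $3/R$ of one common law.

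For (iii), we have $\bar\theta\equiv U+\alpha$ and $\alpha\equiv J+\mathrm{out}+1$ modulo $2$. The function $\Gamma(O)=\widehat U+J+1\bmod2$ thus fails with probability at most $2/R$. *Q.E.D.*

### D.4. *Proof of Theorem 3*

The network determines $\mathrm{out}$. So the rule that recovers $O$ from the history and guesses $\Gamma(O)\oplus\mathrm{out}$ is available to $o$. By Lemma 6 it succeeds with probability at least $1-2\kappa$. Her Bayesian guess does at least as well, which proves (i).

Suppose that an algorithm $A$ guesses $\bar\theta$ with probability at least $1/2+\varepsilon$ in every member of the family. By parts (i) and (iii) of Lemma 6,
$$\mathbb P_{O\sim\Lambda_{\rm out}}\big(A(\mathbf h(O))\oplus\Gamma(O)=\mathrm{out}\big)\ge\tfrac12+\varepsilon-2\kappa.$$
By part (ii), the same event has probability at least $1/2+\varepsilon-3\kappa>1/2$ under $\Lambda_0$.

Consequently $\mathrm{out}$ is the $\Lambda_0$-weighted majority value of $A(\mathbf h(O))\oplus\Gamma(O)$. It can be computed deterministically by running $A$ once for each point in the support of $\Lambda_0$, and the number of these points depends only on $\varepsilon$. Some of these histories may be infeasible, so we stop each run at the time bound of $A$. Whatever such runs return, the majority is correct.

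Lemma 1(i) now gives EXP-hardness. Since $n\le Cm+C_\varepsilon$, Lemma 1(ii) excludes running time $O(2^{cn})$ for $c=c_0/C$. *Q.E.D.*
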